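\documentclass[reqno,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bS}{\bar{\mathcal{S}}}
\newcommand{\sQ}{\mathscr{Q}}
\newcommand{\sY}{\mathscr{Y}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}

\title[A Short Proof for Macroscopic Market Making Games]{A Short Proof of the Guo--Jin Well-posedness Theorems for Macroscopic Market Making Games}
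\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Guo and Jin describe the equilibria of a macroscopic market making game by a forward-backward stochastic differential equation. For bounded coefficients, identical inventory penalties and a large enough bound on the quotes, they show that this equation is globally well-posed if a family of Riccati equations has bounded solutions. They solve those equations for two players, and for deterministic coefficients without running penalty. We give a short proof of these results, and of their theorem on the linear game, using neither non-smooth analysis nor the theory of decoupling fields. The argument rests on the monotonicity of best responses and on the contraction principle. Under the same standing assumptions, it also gives a unique equilibrium for deterministic coefficients with any number of players and any bounded non-negative running penalty.
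\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\noindent This paper concerns market makers who compete on price for the same orders. Each of them earns more per trade by quoting far from the fundamental price, trades more by undercutting the others, and is penalized for holding inventory. The problem of a single market maker goes back to \cite{HS} and \cite{AS}, and Guo, Jin and Nam \cite{GJN} gave a macroscopic version in which orders arrive as flows. Guo and Jin \cite{GJ} turned that version into an $N$-player game, where a player's share of the flow depends on the distance from her quote to the best rival quote. Other models of competition are studied in \cite{LZ} and \cite{CX}.

The main result of \cite{GJ} is the global well-posedness of the forward-backward stochastic differential equation (FBSDE) that describes the equilibria for a non-linear intensity function. It assumes bounded coefficients, identical penalties and a large enough bound on the quotes, and it has two parts. First, the FBSDE has a unique solution if a backward stochastic Riccati equation (BSRE) has a unique bounded solution for each bounded $M_0$-matrix coefficient \cite[Theorem 5.12]{GJ}. Second, the BSRE is solved when $N=2$, and when the coefficients are deterministic and the running penalty vanishes \cite[Theorems 6.3 and 6.5]{GJ}. The proof uses a global non-smooth implicit function theorem, a case-by-case computation of Clarke Jacobians, a multidimensional form of the decoupling method of \cite{MWZZ}, and Radon's lemma. The sequel \cite{GJ2} applies the same decoupling method to a game with a strategic trader. We know of no other proof.

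\textit{Contribution}: We give a self-contained and elementary proof of both parts, together with the characterization of equilibria on which they rest. Under the standing assumptions above, Theorem \ref{main} gives a unique solution of the FBSDE, and a unique equilibrium, in each of three cases: the Riccati hypothesis holds; there are two players; or the coefficients are deterministic. The last case goes beyond \cite{GJ}, since it allows a running penalty for every $N$. The sections are arranged as follows.

\begin{itemize}
\item Section \ref{sec:game} obtains the equilibrium quotes as the fixed point of an order-preserving contraction, and derives the ordering property from one use of the product rule. Section \ref{sec:linear} deduces the theorem on the linear game \cite[Theorem 2.7]{GJ}.
\smallskip
\item Section \ref{sec:matrix} removes the bound on the quotes and shows that increments of the drift are given by $M_0$-matrices. No derivative of the drift is taken.
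\smallskip
\item Section \ref{sec:riccati} solves the BSRE for $N=2$ and for deterministic coefficients. Section \ref{sec:main} passes from the BSRE to the FBSDE by continuation in a parameter.
\end{itemize}

The main saving comes from the following observation. A best response increases with the best rival quote, so all equilibrium quotes increase with each player's reservation price. If a rival's reservation price rises, a player therefore faces a less competitive benchmark and trades more. If all reservation prices rise by the same amount, nobody's volume changes. These two facts are the $M_0$-property, and they replace the Jacobian computations of \cite[Section 4]{GJ}.

The model, the ordering property, the role of $M_0$-matrices, the BSRE and its row sums are all due to \cite{GJ}. So are the ideas of reducing the linear game and the two-dimensional BSRE to scalar Riccati equations, which are treated by truncation in \cite{GJN}. The other tools are classical. Monotone dependence of equilibria on parameters is familiar from games with strategic complementarities \cite{MR}, and the link between order preservation and non-expansiveness is that of \cite{CT}. The continuation method for FBSDEs, and the use of the product of the forward and backward variables, come from \cite{HP,Yong,PW}. For the deterministic Riccati equation we adapt the maximum principle for weakly coupled systems \cite{PrW}. Other Riccati equations associated with $M$-matrices are studied in \cite{GY}; there the quadratic coefficient has entries of one sign, which is not the case here.

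For $N\geq3$ with random coefficients, the non-linear result remains conditional, as it is in \cite{GJ}. Example \ref{example} shows that the Riccati hypothesis can fail when $N=4$. We do not revisit the results of \cite{GJ} on heterogeneous penalties, infinitely many players or price impact.

\textit{Notation}: The horizon $T>0$ is fixed, $(\mathcal F_t)_{t\leq T}$ is the augmented filtration of a Brownian motion $W$, and $\E_t=\E[\,\cdot\,|\mathcal F_t]$. All processes are progressively measurable, and martingales are taken continuous. The spaces $\mathbb H^2$ and $\mathbb S^2$ are defined by $\E\int_0^T|X_t|^2dt<\infty$ and $\E\sup_t|X_t|^2<\infty$, and $\mathbb M$ consists of the square-integrable martingales starting at $0$. Superscripts label players. On $\R^N$ we use the coordinatewise order and the maximum norm $|\cdot|$, and we write $\one=(1,\dots,1)^\top$ and $\osc y=\max_iy^i-\min_iy^i$. Matrices carry the induced norm, which is the largest absolute row sum. The norm of $L^\infty(dt\times d\PP)$ is $\|\cdot\|$. The projection of $\R$ onto $[-c,c]$ is $\pi_c$, and $\pi_\infty$ is the identity. We often use the backward Gronwall inequality: for a bounded process $R$ and constants $c,C\geq0$,
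\begin{equation}\label{gronwall}
|R_t|\leq c+C\,\E_t\int_t^T|R_s|\,ds\ \text{ for all }t\quad\Longrightarrow\quad |R_t|\leq c\,e^{CT}\ \text{ for all }t.
\end{equation}
It follows by iterating the hypothesis, and it holds equally on subintervals of $[0,T]$.

\section{Market Making Game: Best Responses and Ordering Property}\label{sec:game}

\noindent We begin with the model of \cite{GJ}. There are $N\geq2$ players, with initial inventories $q_0\in\R^N$. This section treats the linear and the general intensity together.

\begin{assumption}\label{standing}
The order flows $a,b$, the running penalty $\phi$ and the $\mathcal F_T$-measurable terminal penalty $A$ are common to all players. They satisfy $0<a_t\leq\bar a$, $0<b_t\leq\bar b$, $0\leq\phi_t\leq\bar\phi$ and $0\leq A\leq\bar A$ for some constants. The intensity function $\Lambda$ is of one of two types:
\begin{itemize}
\item \emph{linear}: $\Lambda(x)=\zeta-\gamma x$ with $\zeta,\gamma>0$;
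\item \emph{general}: $\Lambda\in C^2(\R)$, $\Lambda'<0$, $\lim_{x\to\infty}\Lambda(x)=0$, and $\Lambda\Lambda''/(\Lambda')^2$ is bounded below and at most $1$.
\end{itemize}
\end{assumption}

\noindent This assumption is in force throughout. We set
\[
\cS_t:=2\,\E_t\Big[A+\int_t^T\phi_s\,ds\Big],\qquad \bS:=2(\bar A+\bar\phi\,T).
\]
A strategy of player $i$ is a pair $(\delta^{i,a},\delta^{i,b})\in\mathbb H^2\times\mathbb H^2$ with both components bounded by $\xi$. Here $\xi=\infty$ in the linear game and $0<\xi<\infty$ in the general game. For a vector $\delta$, write $\bar\delta^i=\min_{j\neq i}\delta^j$. The inventory and the objective of player $i$ are
\begin{gather*}
Q^i_t=q_0^i+\int_0^t\big[b_s\Lambda(\delta^{i,b}_s-\bar\delta^{i,b}_s)-a_s\Lambda(\delta^{i,a}_s-\bar\delta^{i,a}_s)\big]ds,\\
J^i=\E\Big[\int_0^T\big[a_t\delta^{i,a}_t\Lambda(\delta^{i,a}_t-\bar\delta^{i,a}_t)+b_t\delta^{i,b}_t\Lambda(\delta^{i,b}_t-\bar\delta^{i,b}_t)-\phi_t(Q^i_t)^2\big]dt-A(Q^i_T)^2\Big].
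\end{gather*}
A profile is a \textit{Nash equilibrium} if no player $i$ can increase $J^i$ by changing only her own strategy. Strategies that agree $dt\times d\PP$-a.e.\ are identified.

Consider first one player at one instant, with reservation price $x$ and best rival quote $m$. As in \cite{Gueant}, she maximizes $\Lambda(\delta-m)(\delta-x)$. Put $h(u)=u+\Lambda(u)/\Lambda'(u)$. For both types of intensity, $h'=2-\Lambda\Lambda''/(\Lambda')^2$ takes values in $[1,1/\kappa]$ for some $\kappa\in(0,1]$. Thus $\delta^*:=h^{-1}$ is defined on $\R$, and $\kappa\leq(\delta^*)'\leq1$. Since $\Lambda'<0$ and
\[
\frac{d}{d\delta}\big[\Lambda(\delta-m)(\delta-x)\big]=\Lambda'(\delta-m)\,\big[h(\delta-m)-(x-m)\big],
\]
the unique maximizer subject to $|\delta|\leq\xi$ is
\begin{equation}\label{response}
r(x,m):=\pi_\xi\big(m+\delta^*(x-m)\big).
\end{equation}
The function $r$ is non-decreasing in both variables, $1$-Lipschitz in $x$ and $(1-\kappa)$-Lipschitz in $m$. Moreover, $r(x+c,m+c)\leq r(x,m)+c$ for $c\geq0$, with equality for all real $c$ if $\xi=\infty$.

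\begin{lemma}\label{static}
Let $\xi\in(0,\infty]$. For every $y\in\R^N$, the system $\delta^i=r(y^i,\bar\delta^i)$, $1\leq i\leq N$, has a unique solution $\delta=\psi_\xi(y)$. With $\Xi^i_\xi:=\psi^i_\xi-\bar\psi^i_\xi$, the following hold:
\begin{itemize}
\item[(i)] $\psi_\xi$ is order-preserving and $1$-Lipschitz, and $\psi_\infty(y+c\one)=\psi_\infty(y)+c\one$ for $c\in\R$;
\item[(ii)] $\psi^i_\xi(y)-\psi^j_\xi(y)\leq(y^i-y^j)^+$ for all $i,j$;
\item[(iii)] $|\Xi_\xi(y)|\leq\osc y$, and $\Xi^i_\xi(y)\leq\Xi^j_\xi(y)$ whenever $y^i\leq y^j$.
\end{itemize}
\end{lemma}

\begin{proof}
The map $F_y:\delta\mapsto(r(y^i,\bar\delta^i))_i$ is a $(1-\kappa)$-contraction in the maximum norm, so it has a unique fixed point.

(i) If $y'\leq y+c\one$ with $c\geq0$, then $F_{y'}$ maps the closed set $\{\delta:\delta\leq\psi_\xi(y)+c\one\}$ into itself. Hence $\psi_\xi(y')\leq\psi_\xi(y)+c\one$. The choices $c=0$ and $c=|y'-y|$ give the first two claims. The third follows from uniqueness of the fixed point.

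(ii) Let $\delta=\psi_\xi(y)$, and note that $\delta^i\geq\delta^j$ implies $\bar\delta^i\leq\bar\delta^j$. We may assume $\delta^i\geq\delta^j$, and then
\[
\delta^i-\delta^j\leq r(y^i,\bar\delta^j)-r(y^j,\bar\delta^j)\leq(y^i-y^j)^+.
\]

(iii) The bound follows from (ii). If $y^i\leq y^j$, then (ii) gives $\delta^i\leq\delta^j$, and so $\bar\delta^i\geq\bar\delta^j$.
\end{proof}

For a drift $\rho$, consider the FBSDE
\begin{equation}\label{fbsde}
\left\{
\begin{aligned}
dQ_t&=\rho(t,Y_t)\,dt, & Q_0&=q_0,\\
dY_t&=2\phi_tQ_t\,dt+dM_t,\qquad & Y_T&=-2AQ_T.
\end{aligned}\right.
\end{equation}
Solutions $(Q,Y,M)$ are sought in $(\mathbb S^2\times\mathbb H^2\times\mathbb M)^N$. The backward equation determines $M$, and it amounts to
\begin{equation}\label{adjoint}
Y_t=-2\,\E_t\Big[AQ_T+\int_t^T\phi_sQ_s\,ds\Big].
\end{equation}
In particular $Y$ is continuous, and it lies in $\mathbb S^2$ by Doob's inequality. The system studied in \cite{GJ} has the drift
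\[
\rho_\xi^i(t,y):=b_t\,\Lambda\big(\Xi^i_\xi(-y)\big)-a_t\,\Lambda\big(\Xi^i_\xi(y)\big).
\]

\begin{proposition}\label{verification}
In both games, the Nash equilibria are exactly the profiles $\delta^a=\psi_\xi(Y)$, $\delta^b=\psi_\xi(-Y)$, where $(Q,Y,M)$ solves \eqref{fbsde} with drift $\rho_\xi$.
\end{proposition}

\begin{proof}
The proof is given in Appendix \ref{appendix}.
\end{proof}

Since $\Lambda$ decreases, Lemma \ref{static}(iii) shows that $\rho=\rho_\xi$ satisfies
\begin{equation}\label{order}
y^i\geq y^j\quad\Longrightarrow\quad\rho^i(t,y)\geq\rho^j(t,y)\qquad\text{for all }i,j.
\end{equation}
This property alone orders the players and bounds the distances between them.

\begin{lemma}[Ordering property]\label{ordering}
Let $(Q,Y,M)$ solve \eqref{fbsde} with a drift satisfying \eqref{order}. If $q_0^i\geq q_0^j$, then almost surely, for all $t$,
\[
0\leq Q^i_t-Q^j_t\leq q_0^i-q_0^j\qquad\text{and}\qquad 0\leq Y^j_t-Y^i_t\leq\bS\,(q_0^i-q_0^j).
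\]
In particular, every Nash equilibrium satisfies
\begin{equation}\label{quotes}
q_0^i\geq q_0^j\quad\Longrightarrow\quad\delta^{i,a}\leq\delta^{j,a}\ \text{ and }\ \delta^{i,b}\geq\delta^{j,b}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\sQ=Q^i-Q^j$ and $\sY=Y^i-Y^j$. By \eqref{order}, $\dot\sQ\,\sY\geq0$, and $\dot\sQ=0$ wherever $\sY=0$. The product $\sQ\sY$ has drift $\dot\sQ\,\sY+2\phi\,(\sQ)^2\geq0$ and an integrable supremum, so it is a submartingale. Its terminal value is $-2A(\sQ_T)^2\leq0$, whence $\sQ\sY\leq0$. It follows that $\sQ\dot\sQ\leq0$. Thus $|\sQ|$ is non-increasing, and the continuous process $\sQ$ cannot change sign. The bounds on $\sY$ now follow from \eqref{adjoint}, and \eqref{quotes} follows from Proposition \ref{verification} and Lemma \ref{static}(ii).
\end{proof}

\section{Linear Game: Explicit Equilibrium}\label{sec:linear}

\noindent Once the players are ordered, the linear game splits into $N-1$ scalar problems. These are solved by the next lemma, which is the only part of this section used later.

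\begin{lemma}\label{scalar}
For each bounded process $\beta\geq0$ there is a continuous process $p$ such that
\begin{equation}\label{scalar eq}
p_t=\E_t\Big[2A+\int_t^T\big(2\phi_s-\beta_s(p_s)^2\big)ds\Big]
=\E_t\Big[2Ae^{-\int_t^T\beta p}+\int_t^T2\phi_se^{-\int_t^s\beta p}\,ds\Big]
\end{equation}
and $e^{-\|\beta\|\bS T}\cS_t\leq p_t\leq\cS_t$.
\end{lemma}

\begin{proof}
In the first equation, replace $(p)^2$ by $p\,\tilde p$, where $\tilde p=(p\vee0)\wedge\bS$. The resulting backward equation has a bounded terminal value, and its generator is uniformly Lipschitz and bounded at $0$. Such an equation has a solution $p\in\mathbb S^2$ by \cite{PP}. An integrating factor gives the second formula, with $\beta\tilde p$ in the exponents. That formula implies the stated bounds, and hence $\tilde p=p$.
\end{proof}

\begin{theorem}\label{linear}
For every $N\geq2$, the linear game has a unique Nash equilibrium, and this equilibrium satisfies \eqref{quotes}.
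\end{theorem}

\begin{proof}
We show that \eqref{fbsde} with drift $\rho_\infty$ has exactly one solution. Label the players so that $q_0^1\geq\dots\geq q_0^N$. By Lemma \ref{ordering}, any solution $Y$ stays in the cone $\{y^1\leq\dots\leq y^N\}$. For $y$ in this cone, $\delta=\psi_\infty(y)$ has $\bar\delta^1=\delta^2$ and $\bar\delta^i=\delta^1$ for $i\geq2$. As $r(x,m)=(x+m+\zeta/\gamma)/2$, subtraction gives
\[
\Xi_\infty^{i+1}(y)-\Xi_\infty^i(y)=c_i\,(y^{i+1}-y^i),\qquad c_1=\tfrac23,\quad c_i=\tfrac12\ \text{ for }i\geq2.
\]
The same computation applies to $-y$ with the labels reversed. So, on the cone,
\begin{equation}\label{gaps}
\rho_\infty^i(t,y)-\rho_\infty^{i+1}(t,y)=\beta^i_t\,(y^i-y^{i+1}),\qquad\beta^i:=\gamma\,(c_i\,a+c_{N-i}\,b).
\end{equation}
Let $p^i$ be given by Lemma \ref{scalar} for $\beta^i$, and put $D^i_t=(q_0^i-q_0^{i+1})\exp(-\int_0^t\beta^ip^i)\geq0$.

For any solution, $R=Y^i-Y^{i+1}+p^i(Q^i-Q^{i+1})$ is bounded by Lemma \ref{ordering}, has drift $\beta^ip^iR$, and vanishes at $T$. Hence $R=0$ by \eqref{gronwall}. This forces $Q^i-Q^{i+1}=D^i$ and $Y^i-Y^{i+1}=-p^iD^i$. By Lemma \ref{static}(i), $\rho_\infty(t,y)$ depends only on the differences of the $y^i$. So $Q$ is determined, and then so is $Y$.

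For existence, define $\tilde Y$ by $\tilde Y^N=0$ and $\tilde Y^i-\tilde Y^{i+1}=-p^iD^i$. Put $Q_t=q_0+\int_0^t\rho_\infty(s,\tilde Y_s)\,ds$ and define $Y$ by \eqref{adjoint}. Then $Q^i-Q^{i+1}=D^i$ by \eqref{gaps}. Since $p^iD^i$ has drift $-2\phi D^i$ and terminal value $2AD^i_T$, we get $Y^i-Y^{i+1}=-p^iD^i$. Therefore $\rho_\infty(t,Y_t)=\rho_\infty(t,\tilde Y_t)$, as required.
\end{proof}

\section{General Game: Truncation and \texorpdfstring{$M_0$}{M0}-matrices}\label{sec:matrix}

\noindent From now on $\Lambda$ is a general intensity, and in particular $\Lambda>0$. We replace $\rho_\xi$ by a bounded Lipschitz drift that is unchanged when a constant is added to all coordinates. Define
\begin{equation}\label{constants}
\begin{aligned}
K&:=\bS\,\osc q_0, &\qquad L&:=2(\bar a+\bar b)\max_{|x|\leq K}|\Lambda'(x)|,\\
\theta&:=-\Lambda(0)/\Lambda'(0), & \xi_0&:=\theta+\bS\,\big(|q_0|+T(\bar a+\bar b)\Lambda(-K)\big),
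\end{aligned}
\end{equation}
and truncate the distances between quotes instead of the quotes themselves:
\[
\hat\rho^i(t,y):=b_t\,\Lambda\big(\pi_K\,\Xi^i_\infty(-y)\big)-a_t\,\Lambda\big(\pi_K\,\Xi^i_\infty(y)\big).
\]

\begin{lemma}\label{same}
For $\xi\in[\xi_0,\infty]$, the system \eqref{fbsde} has the same solutions with drift $\rho_\xi$ as with drift $\hat\rho$. In each solution, $Q$ and $Y$ are bounded.
\end{lemma}

\begin{proof}
Both drifts satisfy \eqref{order}, so a solution for either one has $\osc Y_t\leq K$ by Lemma \ref{ordering}. By Lemma \ref{static}(iii), all arguments of $\Lambda$ then lie in $[-K,K]$. Hence $|\dot Q|\leq(\bar a+\bar b)\Lambda(-K)$, and \eqref{adjoint} gives $|Y_t|\leq\xi_0-\theta$.

Since $\delta^*(-\theta)=0$, we have $\psi_\infty(0)=\theta\one$. Lemma \ref{static}(i) now gives $|\psi_\infty(\pm Y_t)|\leq\xi_0\leq\xi$. So $\psi_\infty(\pm Y_t)$ also solves the system that defines $\psi_\xi(\pm Y_t)$, and the two are equal. Neither truncation is active, and $\rho_\xi(t,Y_t)=\hat\rho(t,Y_t)$.
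\end{proof}

\begin{definition}
An \textit{$M_0$-matrix} is a square matrix with non-positive off-diagonal entries and zero row sums. We write $\mathfrak B$ for the set of processes whose values are $N\times N$ $M_0$-matrices with entries in $[-L,L]$.
\end{definition}

\begin{lemma}\label{secant}
The drift $\hat\rho$ is bounded and $L$-Lipschitz in $y$. For any $\R^N$-valued processes $Y,Y'$ there is $B\in\mathfrak B$ with
\[
\hat\rho(t,Y'_t)-\hat\rho(t,Y_t)=B_t\,(Y'_t-Y_t).
\]
If $a,b,Y,Y'$ are deterministic, so is $B$.
\end{lemma}

\begin{proof}
By Lemma \ref{static}(i), the function
\[
\Xi^i_\infty(y)=\delta^*\big(y^i-\bar\psi^i_\infty(y)\big)
\]
is $2$-Lipschitz, invariant under $y\mapsto y+c\one$, and non-increasing in $y^j$ for $j\neq i$. Hence the bounded function $\hat\rho^i(t,\cdot)$ is $L$-Lipschitz and has the same invariance and monotonicity.

Fix $y,z\in\R^N$ and let $\Delta^i=\hat\rho^i(t,y+z)-\hat\rho^i(t,y)$. By invariance we may replace $z$ here by $w=z-z^i\one$. Since $w^i=0$, monotonicity places $\hat\rho^i(t,y+w)$ between $\hat\rho^i(t,y+w^+)$ and $\hat\rho^i(t,y-w^-)$. The Lipschitz bound then gives
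\[
L\,\big(z^i-\max_jz^j\big)\leq\Delta^i\leq L\,\big(z^i-\min_jz^j\big).
\]
If $\Delta^i=0$, take row $i$ of $B$ to be zero. Otherwise let $j$ be the first index at which $z$ is minimal (if $\Delta^i>0$) or maximal (if $\Delta^i<0$). Then $\Delta^i=c\,(z^i-z^j)$ with $0<c\leq L$. Put $B_{ii}=c$, $B_{ij}=-c$, and zeros elsewhere in the row. This matrix is a Borel function of $(z,\Delta)$, so we may take $y=Y_t$ and $z=Y'_t-Y_t$.
\end{proof}

\section{General Game: Riccati Equation}\label{sec:riccati}

\noindent Let $B$ be a bounded process of $M_0$-matrices. The BSRE of \cite{GJ} is
\[
d\mathcal X_t=(2\phi_tI-\mathcal X_tB_t\mathcal X_t)\,dt+\mathcal Z_t\,dW_t,\qquad\mathcal X_T=-2AI.
\]
We work with $P=-\mathcal X$. By martingale representation, a bounded solution is the same thing as a bounded continuous process $P$ satisfying
\begin{equation}\label{bsre}
P_t=\E_t\Big[2AI+\int_t^T(2\phi_sI-P_sB_sP_s)\,ds\Big].
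\end{equation}

\begin{lemma}\label{local}
Let $P,P'$ be bounded solutions of \eqref{bsre} on $[s,T]$, with coefficients $B,B'$. Then $P_t\one=\cS_t\one$. If $B=B'$ on $(s,T]\times G$ with $G\in\mathcal F_s$, then $P=P'$ on $[s,T]\times G$. In particular, bounded solutions are unique.
\end{lemma}

\begin{proof}
Since $B\one=0$, the process $R=P\one-\cS\one$ satisfies $R_t=-\E_t\int_t^TP_uB_uR_u\,du$. Apply \eqref{gronwall} with $c=0$ to $R$, and then to $1_G\,(P-P')$.
\end{proof}

\begin{theorem}\label{riccati}
Let $B$ be a bounded process of $M_0$-matrices, and suppose that either
\begin{itemize}
\item[(i)] $N=2$; or
\item[(ii)] $B$, $\phi$ and $A$ are deterministic.
\end{itemize}
Then \eqref{bsre} has a unique bounded solution. The matrix $P_t$ has non-negative entries and row sums $\cS_t$, so that $\|P\|\leq\bS$. In case (i), there is also a constant $c>0$ with $P_{11}-P_{21}=P_{22}-P_{12}\geq c\,\cS$.
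\end{theorem}

\begin{proof}
Uniqueness and the row sums come from Lemma \ref{local}.

(i) Take $p$ from Lemma \ref{scalar} with $\beta=\tr B$. For $s\geq t$, let $\Phi_{t,s}$ solve $\partial_s\Phi_{t,s}=-p_sB_s\Phi_{t,s}$ with $\Phi_{t,t}=I$. The matrix $-pB$ has non-negative off-diagonal entries and zero row sums, so $\Phi_{t,s}$ is a stochastic matrix. Thus
\[
P_t:=\E_t\Big[2A\,\Phi_{t,T}+\int_t^T2\phi_s\,\Phi_{t,s}\,ds\Big]
\]
is bounded and has non-negative entries. Writing $\Phi_{t,s}=\Phi_{0,s}\Phi_{0,t}^{-1}$ shows that $P$ has drift $-2\phi I+pPB$. Let $\ell$ be the row vector $(1,-1)$. From $\ell B=\beta\ell$ we get $\ell\,\Phi_{t,s}=e^{-\int_t^s\beta p}\,\ell$, and hence $\ell P=p\,\ell$ by \eqref{scalar eq}. Both rows of $B$ are multiples of $\ell$, so $BP=pB$, and $P$ solves \eqref{bsre}. The identity $\ell P=p\,\ell$ and the lower bound on $p$ give the last claim.

(ii) Now \eqref{bsre} is an ordinary differential equation, which we solve backwards from $T$. It suffices to show that $P_t$ has non-negative entries whenever the solution exists on $[t,T]$. The row sums then give $|P_t|\leq\bS$, which excludes blow-up.

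Replace $(B,\phi)$ by $(B+\varepsilon I,\phi+\varepsilon)$. By continuous dependence, the perturbed solution $P^\varepsilon$ exists on $[t,T]$ for small $\varepsilon>0$, and it tends to $P$. Given a vector $q\geq0$, let $V$ solve $\dot V=-(B+\varepsilon I)P^\varepsilon V$ with $V_t=q$, and put $U=P^\varepsilon V$. Then
\[
\dot V=-(B+\varepsilon I)\,U,\qquad\dot U=-2(\phi+\varepsilon)\,V,\qquad V_t=q,\qquad U_T=2AV_T.
\]
Suppose that the minimum of $U^i_s$ over all $i$ and $s\in[t,T]$ is negative, and let $(i,s)$ attain it. For every $\tau$ we have
\[
(B_\tau U_s)^i=\sum_{j\neq i}(B_\tau)_{ij}\,(U^j_s-U^i_s)\leq0.
\]
As $B$ is bounded, $U$ is continuous and $\varepsilon U^i_s<0$, it follows that $\dot V^i>0$ almost everywhere near $s$. There are two cases.
\begin{itemize}
\item If $V^i_s\geq0$, the terminal condition forces $s<T$. Just after $s$ we have $V^i>0$, so $U^i$ is strictly decreasing there.
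\item If $V^i_s<0$, the initial condition forces $s>t$. Just before $s$ we have $V^i<0$, so $U^i$ is strictly increasing there.
\end{itemize}
Both contradict minimality. Hence $P^\varepsilon_tq=U_t\geq0$ for every $q\geq0$, and we let $\varepsilon\to0$.
\end{proof}

\begin{remark}
Theorem \ref{riccati} contains \cite[Theorems 6.3 and 6.5]{GJ}. The dominance of the diagonal entry in each column, which is stated there as strict, is strict exactly on $\{\cS_t>0\}$. On the complement $P_t=0$.
\end{remark}

The next example is not needed for the main theorem. It shows that Theorem \ref{riccati} does not extend to random $B$ in all dimensions.

\begin{example}\label{example}
Take $N=4$, $T=3$, $\phi=0$ and $A=1/2$. Let $\Pi$ be a random projection matrix, determined by $W_2-W_1$, which sends $y$ to
\[
(y^3,y^2,y^3,y^2),\qquad(y^1,y^2,y^1,y^1),\qquad(y^4,y^4,y^3,y^4)
\]
with probabilities $3/7$, $2/7$, $2/7$. For $x=(3,1,-1,-3)^\top$ we have $\E[\Pi x]=-x/7$. Let $B$ equal $15(I-\frac14\one\one^\top)$ on $[0,1]$, zero on $(1,2]$, and $14(I-\Pi)$ on $(2,3]$. All these are $M_0$-matrices.

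Suppose that $P$ is a bounded solution. By uniqueness, $P_t=(I+14(3-t)(I-\Pi))^{-1}$ on $[2,3]$. So $P_2=(I+14\Pi)/15$ and $P_1x=\E[P_2x]=-x/15$. On $[0,1]$ we have $Bx=15x$, so $R_t=tP_tx+x/15$ has drift $PBR$, and $R_1=0$. Then \eqref{gronwall} gives $R_0=0$, whereas $R_0=x/15$. Thus \eqref{bsre} has no bounded solution. This concerns the Riccati equation only, and does not show that any game is ill-posed.
\end{example}

\section{General Game: Continuation and Well-posedness}\label{sec:main}

\noindent The matrix in Lemma \ref{secant} depends on the two processes being compared, so we need a bound on $P$ that is uniform in $B$. Theorem \ref{riccati} provides one in its two cases. The hypothesis of \cite[Theorem 5.12]{GJ} does not include uniformity, but it implies it.

\begin{lemma}\label{uniform}
If \eqref{bsre} has a bounded solution $P^B$ for each $B\in\mathfrak B$, then $\sup_{B\in\mathfrak B}\|P^B\|<\infty$.
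\end{lemma}

\begin{proof}
Otherwise there are $B^n\in\mathfrak B$ and times $t_n>0$ such that $G_n=\{|P^{B^n}_{t_n}|>n\}$ has positive probability. Let $s_n=\min(t_1,\dots,t_n)$. Since $\mathcal F_{s_n}$ has no atoms, we can choose $E_n\in\mathcal F_{s_n}$ inside $\{\PP(G_n|\mathcal F_{s_n})>0\}$ so that $0<\PP(E_{n+1})\leq\PP(E_n)/3$ for all $n$. The sets $F_n=E_n\setminus\bigcup_{k>n}E_k\in\mathcal F_{s_n}$ are disjoint and have positive probability, so $\PP(F_n\cap G_n)>0$. The process $B=\sum_n1_{(s_n,T]\times F_n}B^n$ belongs to $\mathfrak B$. By Lemma \ref{local}, $|P^B_{t_n}|>n$ on $F_n\cap G_n$ for every $n$. This contradicts the boundedness of $P^B$.
\end{proof}

We can now prove the main theorem. Case (a) contains \cite[Theorem 5.12]{GJ}.

\begin{theorem}\label{main}
Let Assumption \ref{standing} hold with a general intensity, and let $\xi\in[\xi_0,\infty]$, with $\xi_0$ as in \eqref{constants}. Suppose that one of the following holds:
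\begin{itemize}
\item[(a)] the BSRE \eqref{bsre} has a bounded solution for each $B\in\mathfrak B$;
\item[(b)] $N=2$;
\item[(c)] $a$, $b$, $\phi$ and $A$ are deterministic.
\end{itemize}
Then the FBSDE \eqref{fbsde} with drift $\rho_\xi$ has a unique solution in $(\mathbb S^2\times\mathbb H^2\times\mathbb M)^N$. The processes $Q$ and $Y$ are bounded and do not depend on $\xi$. For finite $\xi$, the game has the unique Nash equilibrium $\delta^a=\psi_\xi(Y)$, $\delta^b=\psi_\xi(-Y)$, and it satisfies \eqref{quotes}.
\end{theorem}

\begin{proof}
By Proposition \ref{verification} and Lemmas \ref{ordering} and \ref{same}, it suffices to show that \eqref{fbsde} with drift $\hat\rho$ has exactly one solution. Let $\mathbb L$ be the Banach space of bounded $\R^N$-valued processes, with norm $\|\cdot\|$. For $v\in\mathbb L$, put $Q^v_t=q_0+\int_0^tv_s\,ds$, define $Y^v$ from $Q^v$ by \eqref{adjoint}, and set
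\[
\Gamma(v)_t:=\hat\rho(t,Y^v_t).
\]
The map $\Gamma:\mathbb L\to\mathbb L$ is Lipschitz with constant $L\bS T$. Since $\hat\rho$ is bounded, the solutions of the FBSDE correspond exactly to the fixed points of $\Gamma$.

We first treat cases (a) and (b). There $\sup_{B\in\mathfrak B}\|P^B\|<\infty$, by Lemma \ref{uniform} and Theorem \ref{riccati} respectively. Below, $C$ denotes constants that depend only on this supremum, $L$, $\bS$ and $T$.

\smallskip
\textit{Step 1: an estimate.} We claim that, for all $v,v'\in\mathbb L$ and $\lambda\in[0,1]$,
\begin{equation}\label{estimate}
\|v'-v\|\leq C\,\|f\|,\qquad\text{where }f:=\big(v'-\lambda\Gamma(v')\big)-\big(v-\lambda\Gamma(v)\big).
\end{equation}
Put $\sQ=Q^{v'}-Q^v$ and $\sY=Y^{v'}-Y^v$. Since $\lambda\mathfrak B\subseteq\mathfrak B$, Lemma \ref{secant} gives $\dot\sQ=B\sY+f$ for some $B\in\mathfrak B$. Let $P=P^B$ and $R=\sY+P\sQ$. Then $R$ is bounded, $R_T=0$, and the drift of $R$ is
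\[
2\phi\sQ+(PBP-2\phi I)\sQ+P(B\sY+f)=P(BR+f).
\]
Therefore
\begin{equation}\label{decoupled}
R_t=-\E_t\int_t^TP_s(B_sR_s+f_s)\,ds,\qquad\dot\sQ=-BP\sQ+BR+f.
\end{equation}
The first equation and \eqref{gronwall} give $\|R\|\leq C\|f\|$. As $\sQ_0=0$, the second equation and the usual Gronwall inequality give $\|\sQ\|+\|\dot\sQ\|\leq C\|f\|$. This proves \eqref{estimate}.

\smallskip
\textit{Step 2: continuation.} By \eqref{estimate}, $\mathrm{Id}-\lambda\Gamma$ is injective for each $\lambda\in[0,1]$. If it is also onto, then its inverse is $C$-Lipschitz. For any $w\in\mathbb L$, the equation $v-(\lambda+\varepsilon)\Gamma(v)=w$ can then be written as
\[
v=(\mathrm{Id}-\lambda\Gamma)^{-1}\big(w+\varepsilon\Gamma(v)\big).
\]
The right side is a contraction in $v$ when $0\leq\varepsilon\,CL\bS T<1$, so $\mathrm{Id}-(\lambda+\varepsilon)\Gamma$ is onto as well. Starting from $\lambda=0$, we reach $\lambda=1$ in finitely many equal steps. Hence $\Gamma$ has exactly one fixed point. This settles (a) and (b).

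\smallskip
\textit{Step 3: deterministic coefficients.} In case (c), run Steps 1 and 2 on the subspace of deterministic $v$. Only deterministic $B$ occur, and for these $\|P^B\|\leq\bS$ by Theorem \ref{riccati}. With the same drift $\hat\rho$, the argument works from any initial time $t$ and position $q$. It gives a unique deterministic solution $(Q^{t,q},Y^{t,q})$ on $[t,T]$. It remains to rule out random solutions.

Put $u(t,q)=Y^{t,q}_t$. Uniqueness gives $Y^{t,q}_s=u(s,Q^{t,q}_s)$. For the solutions starting from $q$ and $q'$, the identities \eqref{decoupled} hold with $f=0$. So $R=0$, and $|u(t,q')-u(t,q)|\leq\bS\,|q'-q|$. These two facts also give $|u(s,q)-u(t,q)|=O(|s-t|)$ for fixed $q$, so $u$ is continuous.

Let $(Q,Y,M)$ be any solution. It is bounded, and so is $Z_t:=Y_t-u(t,Q_t)$. Fix $t$ and let $\tilde Q=Q^{t,Q_t}$, whose whole path is $\mathcal F_t$-measurable. On $[t,T]$ we have
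\[
\dot Q_s=\hat\rho\big(s,u(s,Q_s)+Z_s\big),\qquad\dot{\tilde Q}_s=\hat\rho\big(s,u(s,\tilde Q_s)\big),\qquad\tilde Q_t=Q_t.
\]
Gronwall's inequality gives $\sup_{s\geq t}|Q_s-\tilde Q_s|\leq C\int_t^T|Z_s|\,ds$. Applying \eqref{adjoint} to both $Q$ and $\tilde Q$, we obtain
\[
|Z_t|=2\,\Big|\E_t\Big[A(Q_T-\tilde Q_T)+\int_t^T\phi_s(Q_s-\tilde Q_s)\,ds\Big]\Big|\leq C\,\E_t\int_t^T|Z_s|\,ds.
\]
So $Z=0$ by \eqref{gronwall}, and the choice $t=0$ gives $Q=Q^{0,q_0}$.
\end{proof}

\appendix
\section{Characterization of Equilibria}\label{appendix}

\noindent Because the penalties are quadratic, the effect of a deviation can be computed exactly. Sufficiency is then immediate, and necessity follows from the classical spike variation.

\begin{proof}[Proof of Proposition \ref{verification}]
Take any profile, let $Q$ be its inventory vector, and define $Y$ by \eqref{adjoint}. Fix a player $i$, with strategy $\delta^i=(\delta^{i,a},\delta^{i,b})$. For $\alpha=(\alpha^a,\alpha^b)$, put
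\begin{align*}
v_t(\alpha)&=b_t\Lambda(\alpha^b-\bar\delta^{i,b}_t)-a_t\Lambda(\alpha^a-\bar\delta^{i,a}_t),\\
H_t(\alpha)&=a_t\Lambda(\alpha^a-\bar\delta^{i,a}_t)(\alpha^a-Y^i_t)+b_t\Lambda(\alpha^b-\bar\delta^{i,b}_t)(\alpha^b+Y^i_t).
\end{align*}
In both games, $v(\alpha)\in\mathbb H^2$ and $H(\alpha)$ is integrable for every strategy $\alpha$. If player $i$ switches to $\alpha$, her inventory changes by $D_t=\int_0^t(v_s(\alpha_s)-v_s(\delta^i_s))\,ds$. By Fubini's theorem and \eqref{adjoint},
\[
-2\,\E\Big[AQ^i_TD_T+\int_0^T\phi_tQ^i_tD_t\,dt\Big]=\E\int_0^TY^i_t\,\dot D_t\,dt.
\]
Expanding the squares in $J^i$ therefore gives
\begin{equation}\label{expansion}
J^i(\alpha)-J^i(\delta^i)=\E\int_0^T\big[H_t(\alpha_t)-H_t(\delta^i_t)\big]dt-\E\Big[A(D_T)^2+\int_0^T\phi_t(D_t)^2\,dt\Big].
\end{equation}
Since $a,b>0$, formula \eqref{response} shows that the unique maximizer of $H_t$ over admissible quotes is
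\[
\alpha^*_t=\big(r(Y^i_t,\bar\delta^{i,a}_t),\ r(-Y^i_t,\bar\delta^{i,b}_t)\big).
\]
The process $\alpha^*$ is a strategy. If $\delta^i=\alpha^*$, then no deviation is profitable, by \eqref{expansion}.

Conversely, suppose that no deviation is profitable. Divide $[0,T]$ into $n$ equal intervals $I_k$, and use the deviation that equals $\alpha^*$ on $I_k$ and $\delta^i$ elsewhere. By the Cauchy--Schwarz inequality, it satisfies $\sup_t(D_t)^2\leq\frac Tn\int_{I_k}|v_t(\alpha^*_t)-v_t(\delta^i_t)|^2dt$. Summing \eqref{expansion} over $k$ gives
\[
\E\int_0^T\big[H_t(\alpha^*_t)-H_t(\delta^i_t)\big]dt\leq\frac{\bS\,T}{2n}\,\E\int_0^T|v_t(\alpha^*_t)-v_t(\delta^i_t)|^2\,dt.
\]
Letting $n\to\infty$ shows that $\delta^i=\alpha^*$ almost everywhere.

By Lemma \ref{static}, the profile is thus an equilibrium if and only if $\delta^a=\psi_\xi(Y)$ and $\delta^b=\psi_\xi(-Y)$. In that case $\dot Q_t=\rho_\xi(t,Y_t)$, so \eqref{fbsde} holds. In the other direction, given a solution of \eqref{fbsde}, these two formulas define strategies, because $\psi_\xi$ is Lipschitz and bounded by $\xi$. Their inventory vector is $Q$, so they form an equilibrium.
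\end{proof}

\end{document}
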